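\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\R{\mathbb R}
\def\E{\mathbf E}
\def\P{\mathbf P}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Using Deletion Channels to Find the Limits\\ of Universal Rank Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank test for homogeneity can be obtained by compressing the string that records which sample each of the sorted observations came from. We determine how much such a test must lose, in the worst case, against the most powerful rank test that knows the alternative. For $r$ samples of equal size, the loss in the logarithm of the significance level is $c_r=\lim_{d\to1}C_r(d)/(1-d)$ per observation, where $C_r(d)$ is the capacity of the $r$-ary deletion channel. Ideal compressors attain this loss, and no rank test has a smaller one. We then compute $c_r$ up to an error polynomially small in $r$. The proof gives a single-letter formula of the same accuracy for $C_r(d)/(1-d)$, uniformly in the deletion probability $d$.

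For component independence, we show that the minimax redundancy of the ranks of $n$ pairs is $\ln n!-n\ln\ln n-(2-\ln2)n+o(n)$.
\end{abstract}

\section{Introduction}
We study, in two classical problems, what it costs a rank test not to know the alternative. In homogeneity testing there are $r$ samples of real numbers, $n$ observations in all, and $H_0$ says that they come from one distribution. The rank data form a string: sort the pooled observations and write down the sample to which each belongs.

In component independence testing there is one sample of $n$ vectors with $k$ real components, and $H_0$ says that the components are independent. The rank data are $k-1$ permutations. In both problems the rank data are uniformly distributed under $H_0$, and we put no restriction on the alternative.

When the alternative is known, the best rank test is the likelihood ratio test of Hoeffding \cite{hoe}. Ryabko and Schmidhuber \cite{rs}, following \cite{rag}, proposed to let a data compressor stand in for this knowledge, and to reject $H_0$ when the rank string can be compressed. They proved that an ideal compressor, one that reaches Kolmogorov complexity, eventually detects every fixed alternative. This does not say how the compressor compares with Hoeffding's test at a given sample size. In the language of source coding, the question is to find the minimax redundancy of rank data.

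For a single sample of which only the pattern of equalities is kept, the minimax redundancy is $o(n)$ \cite{osz}. The laws of rank data appear in combinatorics as samples from word limits \cite{hkp} and from permutons, whose entropy is studied in \cite{maga}. We know of no earlier result on their minimax redundancy.

In this work we show that the question is one about the {\em deletion channel}, which drops each letter of a word independently with probability $d$. Let $C_r(d)$ be its capacity over $r$ letters. Information is measured in nats, and $h$ is the binary entropy function. Theorem~\ref{th:hom} states that both the minimax redundancy of the rank string and the smallest possible loss of a rank test are, per observation,
$$
c_r=\lim_{d\to1}\frac{C_r(d)}{1-d},
$$
and that the test of \cite{rs} is optimal in this sense. Theorem~\ref{th:many} evaluates the constant:
\begin{align*}
c_r&=\max_{\lambda>0}\frac{(1-e^{-\lambda})\ln r-h(e^{-\lambda})}{\lambda}+O(r^{-1/600})\\
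&=\ln r-\ln\ln r-2+\ln2+o(1).
\end{align*}
It also determines $C_r(d)/(1-d)$ to within $O(r^{-1/600})$ for all $d$ simultaneously. Theorem~\ref{th:ind} gives the minimax redundancy for component independence to within $o(n)$.

Finding $C_r(d)$ is a long-standing problem; see \cite{cr} for a survey. The bounds $(1-d)\ln r-h(d)\le C_r(d)\le(1-d)\ln r$ \cite{dg} give the leading term for fixed $d$ and large $r$, but the first is void as $d\to1$. Numerical bounds for small alphabets are in \cite{mtl}. The best upper bound on $c_r$ for large alphabets that we know of is $c_r\le c_2+\ln(r/2)$, for even $r$ \cite{rd}; it misses the term $-\ln\ln r$. Our lower bounds use inputs made of runs and Poisson sampling, ideas taken from \cite{dg,md,dm}. Revealing block boundaries to the receiver is also a known device \cite{fd}. The main new step is the converse, Proposition~\ref{prop:conv}, which shows that no input does appreciably better than runs of fresh letters.

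We do not find the exact value of $c_2$. Rubinstein and Con \cite{rc} placed it between $0.1221$ and $0.3745$ bits. Later computer-assisted work has, as far as we know, lowered the upper figure to about $1/4$, and we claim no record for $r=2$. For every $r$, Proposition~\ref{prop:closed} gives a short proof of $c_r\le\ln\frac{r+3}4$. This improves the bound of \cite{rd} for all even $r\ge4$, whatever $c_2$ is.

\section{Homogeneity testing}
Fix $r\ge2$. We are given $r$ independent samples of size $m$, drawn i.i.d.\ from arbitrary distributions $F=(F_1,\dots,F_r)$ on $\R$. Put $n=rm$. Sort the $n$ observations, breaking ties at random, and replace each by the number of its sample. The result is the {\em rank string} $A$, and $P_F$ denotes its law. Under $H_0$ it is uniform on a set of $N=n!/(m!)^r$ words.

A {\em rank test} of level $\alpha$ is a function $\psi$ from this set to $[0,1]$, the probability of rejection, whose average is at most $\alpha$. Let $\beta_F(\alpha)$ be the largest power $\E_F\psi(A)$ of such a test against $F$.

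A {\em code} $\phi$ maps words injectively to binary words. It is {\em ideal} if the length $|\phi(a)|$ exceeds the Kolmogorov complexity of $a$ by at most a constant. The test $G_\phi$ of \cite{rs} rejects when $|\phi(A)|\le\log_2(\alpha N)-1$. (We subtract one bit to account for the shorter codewords.) Fewer than $\alpha N$ binary words are this short, so the level is $\alpha$.

\begin{definition}[Redundancy and loss]
The minimax redundancy of the rank string is $R_n=\inf_Q\sup_F D(P_F\|Q)$, where $D$ is the Kullback--Leibler divergence. A family of rank tests $\psi_{n,\alpha}$ of levels $\alpha$ has {\em loss at most} $\gamma\ge0$ if
$$
\E_F\psi_{n,\alpha}(A)\ge\beta_F(\alpha e^{-\gamma n})-o(1)
$$
as $n\to\infty$, uniformly in $F$ and in $\alpha\in(0,1]$.
\end{definition}

Thus the loss is the handicap in significance level that must be imposed on a statistician who knows $F$ for the family to match them. Allowing $Q$ to have total mass less than 1 does not change $R_n$. We shall use the redundancy--capacity theorem \cite{kem,hau}: for any family $(P_\theta)$ of laws of a countably valued variable $Y$,
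\begin{equation}\label{eq:rc}
\inf_Q\sup_\theta D(P_\theta\|Q)=\sup I(\theta;Y),
\end{equation}
where the last supremum is over random $\theta$ with finitely many values.

The link with deletions is the following. Write a very long word along an interval, and let $F_a$ be uniform on the part occupied by the letter $a$. Then $A$ is essentially a random short subsequence of that word. The next definition covers both sides of this picture.

\begin{definition}[Sampling channel]
Let $p\in[0,1]$. A number $T>0$ is {\em admissible} if it is a multiple of $p$, or if $p=0$.

For $p>0$, an input $x$ of length $T$ is a word of $T/p$ letters from $\{1,\dots,r\}$. Each position is kept independently with probability $p$, and $S_a$ is the set of kept positions that carry the letter $a$.

For $p=0$, an input of length $T$ is a measurable map $x$ from $[0,T]$ to the probability vectors on $\{1,\dots,r\}$, and $S_1,\dots,S_r$ are independent Poisson processes with intensities $x_a(t)$.

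In both cases the output $Y$ lists the letters of the points of $\bigcup_aS_a$ from left to right. Its law is $W_x$. The {\em mass} of the letter $a$ is $\lambda_a=\E|S_a|$.
\end{definition}

The sets $S_a$ are independent and $\sum_a\lambda_a=T$. The law of $|Y|$ does not depend on $x$; it has mean $T$ and variance at most $T$. For $p=0$, conditionally on the sizes $|S_a|$, the output is the rank string of independent samples with densities $x_a/\lambda_a$.

Let $I_p(T)\le T\ln r$ be the supremum of $I(X;Y)$ over finitely valued random inputs of length $T$. Consecutive pieces of an input produce conditionally independent outputs, so $I_p$ is subadditive and we can put
$$
c_r(p)=\lim_{T\to\infty}I_p(T)/T=\inf_TI_p(T)/T,\qquad c_r=c_r(0).
$$
For $p>0$ we have $c_r(p)=C_r(1-p)/p$, by Dobrushin's coding theorem \cite{dob}.

\begin{proposition}[Finite length]\label{prop:fin}
Let $X$ be a finitely valued random input whose length, possibly random, has mean $T$. Then $I(X;Y)\le c_r(p)T+\ln(e(T+1))$.
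\end{proposition}
\begin{proof}
Concatenate $K$ independent copies $X^K$ of $X$, and let $Z$ be the output. The separate outputs are determined by $Z$ and their lengths. A nonnegative integer variable with mean $T$ has entropy at most $\ln(e(T+1))$, so
$$
K\,I(X;Y)\le I(X^K;Z)+K\ln(e(T+1)).
$$
The total input length $T_K$ takes polynomially many values in $K$. Hence $I(X^K;Z)\le O(\ln K)+\E I_p(T_K)=c_r(p)KT+o(K)$. Let $K\to\infty$.
\end{proof}

\begin{proposition}[High noise]\label{prop:lim}
$c_r=\lim_{d\to1}C_r(d)/(1-d)$.
\end{proposition}
\begin{remark}
For $r=2$ the existence of this limit is due to Dalai \cite{dal}.
\end{remark}
\begin{proof}
Let $0<p<1$. Poisson sampling at rate 1 is the same as Poisson sampling at rate $1/p$, which gives a word $X'$, followed by keeping each letter with probability $p$. The length $|X'|$ is independent of the input. So, by Proposition~\ref{prop:fin} and Jensen's inequality,
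$$
I_0(T)\le\E I_p(p|X'|)\le c_r(p)T+\ln(e(T+1)),
$$
and $c_r\le c_r(p)$.

Conversely, put $\lambda=-\ln(1-p)$. Turn a word of $\ell$ letters into a step function with cells of length $\lambda$, and sample it at rate 1. Flag every output letter that comes from the same cell as its predecessor. Erasing the flagged letters gives the output of the channel with parameter $p$. On average there are $\ell\lambda$ letters, of which $\ell p$ are not flagged. By concavity, the entropy of the flags given the number of letters is at most $\ell\lambda h(p/\lambda)$. Thus $I_p(\ell p)\le I_0(\ell\lambda)+\ell\lambda h(p/\lambda)$, and $c_r(p)\le(\lambda/p)(c_r+h(p/\lambda))$. As $p\to0$ we have $p/\lambda\to1$.
\end{proof}

\begin{proposition}[Ideal codes]\label{prop:up}
$R_n\le c_rn+o(n)$. If $\phi$ is ideal, then $G_\phi$ has loss at most $\gamma$ for every $\gamma>c_r$.
\end{proposition}
\begin{proof}
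Let $\bar F$ be the average of the distribution functions $F_a$. Replace each observation $Z$ by
\begin{equation}\label{eq:tr}
\bar F(Z-)+V\,(\bar F(Z)-\bar F(Z-)),
\end{equation}
with an independent $V$ uniform on $[0,1]$. This keeps the order and breaks ties at random. The $r$ new distributions average to the uniform one, so they have densities $rx_a$ with $\sum_ax_a=1$. Stretch $x$ to $[0,n]$. Then $P_F$ is $W_x$ (with $p=0$) conditioned on all $|S_a|$ being $m$. By Stirling's formula,
\begin{equation}\label{eq:cond}
P_F\le(3n)^rW_x.
\end{equation}

Fix $\epsilon>0$ and an integer $T$ with $I_0(T)+4\le(c_r+\epsilon)T$. By (\ref{eq:rc}) there is a $Q^*$ with $D(W_x\|Q^*)\le I_0(T)+1$ for all inputs of length $T$. Let $U$ be the law of a uniformly random word of Poisson$(T)$ length. Let $Q_1$ be rational-valued, between $Q^*/2$ and $Q^*$ on words of length at most $M$, and zero on longer words. Put $Q_0=(U+Q_1)/2$.

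For any input of length $T$, the variable $\xi=\ln(W_x(Y)/Q_0(Y))$ satisfies $\xi\le\ln2+|Y|\ln r$ and $\E e^{-\xi}\le1$. So $\E e^{|\xi|}$ is bounded uniformly in $x$. The words longer than $M$ contribute at least $-1/e$ to $D(W_x\|Q^*)$, by the log-sum inequality. Therefore, if $M$ is large,
$$
\E\xi\le\ln4+D(W_x\|Q^*)+1/e+\E\big[|Y|\ln r;\ |Y|>M\big]\le I_0(T)+4 .
$$

Cut an input of length $n$ into pieces of length $T$ and a shorter remainder. Use $Q_0$ for each full piece, and the analogue of $U$ for the remainder. Let $Q$ be the image of the product of these measures under concatenation, and let $\Xi$ be the sum of the log-likelihood ratios of the pieces. By Bernstein's inequality, $\P(\Xi>(c_r+2\epsilon)n)$ is exponentially small, uniformly in $x$. Also $\E[e^{-\Xi}\mid Y]\le Q(Y)/W_x(Y)$. By Markov's inequality, $\ln(W_x(Y)/Q(Y))$ therefore exceeds $\Xi+\epsilon n$ with probability at most $e^{-\epsilon n}$. Together with (\ref{eq:cond}) this gives
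\begin{equation}\label{eq:tail}
\sup_FP_F\big\{a:P_F(a)>e^{(c_r+4\epsilon)n}Q(a)\big\}\to0.
\end{equation}
Averaging $Q$ with the uniform law on rank strings bounds the log-likelihood ratio by $\ln2N=O(n)$, so the first claim follows.

The measure $Q$ is computable given $n$. Hence an ideal code satisfies $|\phi(a)|\le-\log_2Q(a)+O(\ln n)$ \cite{livi}, and if $G_\phi$ accepts $a$ then $Q(a)\le n^{O(1)}/(\alpha N)$. If $a$ is also outside the set in (\ref{eq:tail}), then $P_F(a)\le e^{(c_r+5\epsilon)n}/(\alpha N)$ for large $n$. Any test $\psi$ of level $\alpha e^{-\gamma n}$ has $\sum_a\psi(a)\le\alpha Ne^{-\gamma n}$. So its power exceeds that of $G_\phi$ by at most $e^{(c_r+5\epsilon-\gamma)n}+o(1)$, which tends to 0 if $\epsilon$ is small.
\end{proof}

\begin{proposition}[All rank tests]\label{prop:low}
$R_n\ge c_rn-o(n)$. If a family of rank tests has loss at most $\gamma$, then $\gamma\ge c_r$.
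\end{proposition}
\begin{proof}
Fix $\epsilon>0$ and $T$, and let $p=0$. Take a finitely valued input $X$ of length $T$ with $I(X;Y)\ge c_rT-1$. Since mutual information is concave in the input law, we may assume that this law is invariant under permutations of the alphabet. Put $\lambda=m/(1+\epsilon)$, and take $K=\lfloor n/((1+\epsilon)^2T)\rfloor$ independent copies $X^K$ with outputs $Y^K$. By the law of large numbers, the event $E$ that every letter has total mass at most $\lambda$ has probability tending to 1. We have
$$
K(c_rT-1)\le\ln2+\P(E^c)KT\ln r+I(X^K;Y^K\mid E).
$$
On $E$, concatenate the copies and append a piece that brings every mass up to exactly $\lambda$. Let $Z$ be the output. As in Proposition~\ref{prop:fin}, the last term is at most $I(X^K;Z\mid E)+K\ln(e(T+1))$.

The word $Z$ is the rank string of $r$ samples whose sizes are Poisson$(\lambda)$ and independent of $X^K$. Given sizes not exceeding $m$, it can be simulated from the rank string of samples of size $m$, by discarding occurrences of each letter at random. Larger sizes have exponentially small probability and contribute $o(1)$. So $I(X^K;Z\mid E)\le R_n+o(1)$ by (\ref{eq:rc}). Letting $n\to\infty$, then $T\to\infty$ and $\epsilon\to0$, proves the first claim.

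Now let $\psi_{n,\alpha}$ have loss at most $\gamma$. Put $M=\lceil\ln N\rceil$ and
$$
Q(a)=\frac1{(M+1)N}\Big(1+\sum_{j=1}^Me^j\psi_{n,e^{-j}}(a)\Big),
$$
which has total mass at most 1. Let $\eta=\ln(NP_F(A))-\gamma n\le M$ and $\zeta=\ln(n(M+1)NQ(A))\ge0$. For $1\le j\le M$, the test that rejects when $\eta\ge j$ has level $e^{-j-\gamma n}$. Moreover, $\psi_{n,e^{-j}}(A)\ge1/n$ implies $\zeta\ge j$. Hence, uniformly in $F$ and $j$,
$$
P_F(\eta\ge j)\le\E_F\psi_{n,e^{-j}}(A)+o(1)\le P_F(\zeta\ge j)+o(1).
$$
Summing over $j$ gives $\E_F\eta\le\E_F\zeta+o(n)$, that is, $D(P_F\|Q)\le\gamma n+o(n)$ uniformly in $F$. By the first claim, $\gamma\ge c_r$.
\end{proof}

Propositions~\ref{prop:lim}--\ref{prop:low} together give the first main result.

\begin{theorem}\label{th:hom}
For every $r\ge2$,
$$
\lim_{n\to\infty}\frac{R_n}n=c_r=\lim_{d\to1}\frac{C_r(d)}{1-d}.
$$
For an ideal code $\phi$ the test $G_\phi$ has loss at most $\gamma$ whenever $\gamma>c_r$. No family of rank tests has loss at most $\gamma$ if $\gamma<c_r$.
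\end{theorem}

In particular, with two samples even an ideal compressor loses at least $0.1221$ bits per observation against some alternatives, which depend on $n$. The next bound limits the loss from above.

\begin{proposition}[A bound for every alphabet]\label{prop:closed}
For $r\ge2$ and $0<d<1$,
$$
C_r(d)\le(1-d)\ln\big(1+(r-1)16^{-d/(1+d)}\big).
$$
Consequently $c_r\le\ln\frac{r+3}4$.
\end{proposition}
\begin{proof}
Let $p=1-d$. To the input $x_1\dots x_\ell$ append a fixed letter that is never deleted, and call the output $Y'$. For $0\le t\le\ell$ let $P_t$ be the law of the first kept letter after position $t$, and let $s_t=1-\sum_aP_t(a)^2$. In the chain rule for $H(Y')$, condition each letter also on the preceding kept positions, as in \cite{birch}. This gives
$$
H(Y')\ge p\sum_{t=1}^\ell H(P_t)\ge p\ln4\sum_{t=1}^\ell s_t.
$$
The second inequality (see \cite{ht}) follows from $h(u)\ge4u(1-u)\ln2$ by splitting one atom at a time.

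From $P_{t-1}=p\delta_{x_t}+dP_t$ we get $s_{t-1}=2pd(1-P_t(x_t))+d^2s_t$. Let $w=p\sum_{t=1}^\ell(1-P_t(x_t))$ be the expected number of changes of letter in $Y'$. Summing over $t$ yields $2dw\le1+p(1+d)\sum_{t=1}^\ell s_t$. With $\theta=\frac{2d}{1+d}\ln4$ it follows that $\theta w\le\ln4+H(Y')$.

Let $Q$ choose the length and the first letter uniformly. Let it choose each later letter with weight 1 for a repetition and weight $e^{-\theta}$ for each other letter. Then the divergence of the law of $Y'$ from $Q$ is at most
$$
\ln((\ell+1)r)+\ell p\ln\big(1+(r-1)e^{-\theta}\big)+\ln4
$$
for every input. Divide by $\ell$ and use (\ref{eq:rc}).
\end{proof}

\section{Homogeneity testing with many samples}
We now compute $c_r(p)$ for large $r$, uniformly in $p\in[0,1]$. In this section $L=\ln r$, the number $r$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

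A letter of admissible mass $\lambda$ appears $J$ times in the output, where $J$ is binomial $(\lambda/p,p)$, or Poisson$(\lambda)$ if $p=0$. Write $b_\lambda$ for the law of $J$, and put $\pi_\lambda=\P(J\ge1)$ and $u_\lambda=1-\pi_\lambda/\lambda$. We have $\E J(J-1)=\lambda(\lambda-p)$ and
\begin{equation}\label{eq:u}
\tfrac12\big(1-e^{-(\lambda-p)}\big)\le u_\lambda\le\tfrac12(\lambda-p).
\end{equation}
The upper bound comes from $(J-1)_+\le J(J-1)/2$. The lower bound comes from convexity, since $\pi_\lambda/\lambda$ is the average of $(1-p)^i$ over $0\le i<\lambda/p$, or of $e^{-t}$ over $[0,\lambda]$.

\begin{definition}[Run rate]
Let $\Lambda$ take finitely many admissible values, and let $J$ have law $b_\Lambda$ given $\Lambda$. Put
$$
\Phi(\Lambda)=\frac{\P(J\ge1)\,[L+H(J\mid J\ge1)]-H(J\mid\Lambda)}{\E\Lambda},
\qquad\Gamma_r(p)=\sup_\Lambda\Phi(\Lambda),
$$
where $H(J\mid J\ge1)$ is the entropy of $J$ conditioned on the event $J\ge1$.
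\end{definition}

For a constant $\Lambda=\lambda$ the run rate is $f(\lambda)=(\pi_\lambda L-h(\pi_\lambda))/\lambda$. The least admissible $\lambda\ge1/L$ has $\lambda\le1$, $u_\lambda\le1/(2L)$ and $h(\pi_\lambda)\le\lambda\ln(e/\lambda)$. Hence
\begin{equation}\label{eq:floor}
\Gamma_r(p)\ge\sup f\ge L-\ln L-\tfrac32.
\end{equation}
For a measure $Q$ on $\{1,2,\dots\}$ of total mass at most 1, let
$$
g_Q(\lambda)=\pi_\lambda L-H(b_\lambda)+\sum_{j\ge1}b_\lambda(j)\ln\frac1{Q(j)}.
$$
By Gibbs' inequality,
\begin{equation}\label{eq:min}
\Phi(\Lambda)=\min_Q\E g_Q(\Lambda)/\E\Lambda,
\end{equation}
and the minimum is attained at the law of $J$ given $J\ge1$.

\begin{proposition}[Runs of fresh letters]\label{prop:ach}
$c_r(p)\ge\Gamma_r(p)-O(Lr^{-1/4})$.
\end{proposition}
\begin{proof}
Suppose first that $\Lambda\ge r^{-1/2}$. Let $X$ consist of $K=\lfloor r^{3/4}\rfloor$ runs. Their lengths are independent copies of $\Lambda$, and their letters form a uniformly random sequence of distinct letters. Given $X$, the output is equivalent to the $K$ counts, so $H(Y\mid X)=KH(J\mid\Lambda)$. Given the number of runs in $Y$, their lengths are i.i.d.\ with the law of $J$ given $J\ge1$, and their letters are independent of the lengths and uniform among distinct sequences. So
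$$
H(Y)\ge K\,\P(J\ge1)\,[\ln(r-K)+H(J\mid J\ge1)].
$$
As $\P(J\ge1)\le\E\Lambda$, we get $I(X;Y)\ge T(\Phi(\Lambda)-2r^{-1/4})$, where $T=K\E\Lambda\ge r^{1/4}/2$. Proposition~\ref{prop:fin} gives $c_r(p)\ge\Phi(\Lambda)-O(Lr^{-1/4})$.

For a general $\Lambda$, let $\Lambda'$ be $\Lambda$ conditioned on $\Lambda\ge r^{-1/2}$, and let $Q_1$ attain (\ref{eq:min}) for $\Lambda'$. Put $Q(j)=(1-r^{-1/4})Q_1(j)+r^{-1/4}2^{-j}$. For $\lambda<r^{-1/2}$ we have $H(b_\lambda)\ge\pi_\lambda\ln(1/\pi_\lambda)\ge\pi_\lambda L/2$, and so $g_Q(\lambda)\le\lambda(3L/4+1)$. By (\ref{eq:min}),
$$
\Phi(\Lambda)\le\max\{\Phi(\Lambda')+2r^{-1/4},\ 3L/4+1\}.
$$
(If $\Lambda'$ is undefined, take any $Q_1$ and omit the first entry.) By (\ref{eq:floor}), the second entry is irrelevant to the supremum.
\end{proof}

For the converse we must consider inputs in which the occurrences of a letter are scattered. A code designed for runs pays a penalty whenever a letter returns after an interruption. We make this penalty a small multiple of $L$. Letters of mass much larger than $1/L$ are wasteful enough to absorb it. A letter of mass $\lambda=O(1/L)$ must be sampled twice in order to return, so its expected penalty is proportional to $L\lambda^2=O(\lambda)$. But scattering also makes its place in the output uncertain when it is sampled once. This adds noise proportional to $\lambda$, which outweighs the penalty.

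\begin{proposition}[Scattering does not help]\label{prop:conv}
Let $\Gamma\ge L-\ln L-\frac32$. Suppose that $Q$ has total mass at most 1, that $Q(1)\ge\frac12$, and that $g_Q(\lambda)\le\Gamma\lambda$ for all admissible $\lambda\le p+25/L$. Then $c_r(p)\le\Gamma+O(r^{-1/600})$.
\end{proposition}
\begin{proof}
Let $\epsilon=r^{-1/500}$, and take an admissible $T\in[1/\epsilon,2/\epsilon]$. Fix any input $x$ of length $T$, and ignore the letters of mass zero. Put $J_a=|S_a|$.

Draw two positions independently from the normalized intensity of $S_a$; for $p>0$ this is the uniform law on the positions carrying $a$. Let $\sigma_a$ be the probability that a point of $\bigcup_{b\ne a}S_b$ lies between them. Let $B_a$ be the number of pairs of points of $S_a$ that are separated by such a point. By independence of the sets $S_b$,
\begin{equation}\label{eq:B}
\E B_a=\lambda_a^2\sigma_a/2.
\end{equation}

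{\em The entropy of the output.} We claim that
\begin{equation}\label{eq:ent}
H(Y)\ge\sum_a\big[H(J_a)+\tfrac12\P(J_a=1)\sigma_a\big].
\end{equation}
The vector $\mathbf J=(J_a)$ is a function of $Y$ with independent entries, and $Y$ is a function of $(S_a)$. Therefore
$$
H(Y)=\sum_aH(J_a)+\sum_aI(Y;S_a\mid\mathbf J,S_1,\dots,S_{a-1}).
$$
If $J_a=1$, let $V_a$ be the number of letters smaller than $a$ that precede $a$ in $Y$; otherwise let $V_a=0$. This is a function of $Y$, and also of $S_1,\dots,S_a$. So the $a$th term of the last sum is at least $H(V_a\mid\mathbf J,S_1,\dots,S_{a-1})$.

Since $-\ln v\ge1-v$, the entropy of a variable is at least the probability that two independent copies of it differ. The term is thus at least $\P(J_a=1)\sigma_a^<$, where $\sigma_a^<$ is defined like $\sigma_a$ but using only the letters $b<a$. Reversing the order of the alphabet gives the same bound on $H(Y)$ with $\sigma_a^>$. As $\sigma_a^<+\sigma_a^>\ge\sigma_a$, averaging the two bounds proves (\ref{eq:ent}).

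{\em The code.} Let $Q'(j)=(1-\epsilon)Q(j)+\epsilon2^{-j}$. To a word with $\rho$ maximal runs, of lengths $j_1,\dots,j_\rho$, assign the weight
$$
\tilde Q=\frac1{(\rho+1)(\rho+2)}\prod_{i=1}^\rho v_i\,Q'(j_i).
$$
Here $v_i=(1-\epsilon)/r$ if the letter of the $i$th run has not appeared before, and $v_i=\epsilon/(i-1)$ otherwise. The total weight is at most 1.

In $-\ln\tilde Q(Y)$ bound each $\ln(i-1)$ by $\ln2T+(|Y|-2T)_+/(2T)$. The second summands total at most $(|Y|-T)^2/(2T)$, which has mean at most $1/2$. Hence
\begin{equation}\label{eq:code}
\E[-\ln\tilde Q(Y)]\le2\ln(T+2)+1+\sum_a\E\kappa_a,
\end{equation}
where $\kappa_a=0$ if $J_a=0$, and if $a$ forms $\rho_a\ge1$ runs then
$$
\kappa_a=L+2\epsilon+(\rho_a-1)\ln\frac{2T}\epsilon+\sum_{\text{runs of }a}\ln\frac1{Q'(j_i)}.
$$
When $\rho_a=1$, the last two terms total at most $2\epsilon+\ln(1/Q(J_a))$. When $J_a\ge2$, they total at most
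$$
(J_a-1)\ln(4/\epsilon^2)+J_a\ln(2/\epsilon)\le4(J_a-1)\ln(2/\epsilon)\le(J_a-1)L/100 .
$$
Finally, $\rho_a\ge2$ implies $B_a\ge J_a-1$, because the separated pairs then form a connected graph on $S_a$. For $J_a\ge1$ we obtain two bounds:
\begin{align}
\kappa_a&\le L+4\epsilon+\ln(1/Q(J_a))+B_aL/100,\label{eq:light}\\
\kappa_a&\le L+4\epsilon+\ln2+(J_a-1)L/100.\label{eq:heavy}
\end{align}
We shall deduce that every letter, with $\lambda=\lambda_a$, satisfies
\begin{equation}\label{eq:letter}
\E\kappa_a-H(J_a)-\tfrac12\P(J_a=1)\sigma_a\le(\Gamma+4\epsilon)\lambda.
\end{equation}

{\em Letters with $\lambda-p\le25/L$.} Here $\P(J_a=1)\ge\lambda-\lambda(\lambda-p)\ge\lambda/2$. By (\ref{eq:B}) and (\ref{eq:light}), the left side of (\ref{eq:letter}) is at most
$$
g_Q(\lambda)+4\epsilon\lambda+\frac{\lambda\sigma_a}4\Big(\frac{L\lambda}{50}-1\Big).
$$
If $\lambda=p$, the letter occupies one position and $\sigma_a=0$. Otherwise $\lambda\le2(\lambda-p)\le50/L$. In both cases the last term is not positive, and (\ref{eq:letter}) follows.

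{\em Letters with $\lambda-p>25/L$.} Write $\ln^+=\max(\ln,0)$. As $\pi_\lambda\le\min(\lambda,1)$ and $\lambda>1/L$,
$$
H(J_a)/\lambda\ge(1-u_\lambda)\ln(1/\pi_\lambda)\ge\ln^+(1/\lambda)-u_\lambda\ln L.
$$
Also $\E(J_a-1)_+=\lambda u_\lambda$. So (\ref{eq:heavy}) gives
$$
(\E\kappa_a-H(J_a))/\lambda-4\epsilon\le L+\ln2-0.9Lu_\lambda-\ln^+(1/\lambda).
$$
By (\ref{eq:u}), $u_\lambda\ge0.3\min(\lambda-p,1)$. If $\lambda-p\ge1$, the right side is at most $0.73L+1<\Gamma$. Otherwise put $z=L(\lambda-p)>25$. Then $\lambda\le2z/L$, and the right side is at most
$$
L-\ln L+\ln4z-0.27z\le L-\ln L-2<\Gamma.
$$
This completes the proof of (\ref{eq:letter}).

From (\ref{eq:ent}), (\ref{eq:code}) and (\ref{eq:letter}) we get $D(W_x\|\tilde Q)\le(\Gamma+4\epsilon)T+2\ln(T+2)+1$ for all $x$. Hence $c_r(p)\le I_p(T)/T\le\Gamma+O(L\epsilon)$.
\end{proof}

\begin{proposition}[Choice of the code]\label{prop:Q}
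The hypotheses of Proposition~\ref{prop:conv} can be satisfied with $\Gamma=\Gamma_r(p)$. For $p=0$ they can also be satisfied with $\Gamma=\max f$, and this maximum is $L-\ln L-2+\ln2+o(1)$.
\end{proposition}
\begin{proof}
Represent $\Lambda$ by its law divided by $\E\Lambda$. This is a finitely supported measure $\nu$ with $\int\lambda\,d\nu=1$. Put $\mu=\int\pi_\lambda d\nu\le1$ and $Q_\nu(j)=\mu^{-1}\int b_\lambda(j)d\nu$ for $j\ge1$. By (\ref{eq:min}), $\Phi(\nu)=\min_Q\int g_Qd\nu$, with the minimum at $Q_\nu$. The law $Q_\nu$ has mean $1/\mu$. Therefore $Q_\nu(1)\ge2-1/\mu$ and $\Phi(\nu)\le\mu(L+\ln(e/\mu))\le\mu L+1$.

Let $\Gamma=\Gamma_r(p)$, and take $t_i\downarrow0$ and $\nu_i$ with $\Phi(\nu_i)\ge\Gamma-t_i^2$. By (\ref{eq:floor}), eventually $\mu\ge2/3$, and so $Q_{\nu_i}(1)\ge1/2$. Along a subsequence, $Q_{\nu_i}$ converges pointwise to some $Q$. For an admissible $\lambda$ put $\nu_i'=(1-t_i)\nu_i+t_i\delta_\lambda/\lambda$. Then $Q_{\nu_i'}\to Q$ as well, and
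$$
\Gamma\ge\Phi(\nu_i')\ge(1-t_i)(\Gamma-t_i^2)+t_i\,g_{Q_{\nu_i'}}(\lambda)/\lambda.
$$
So $g_{Q_{\nu_i'}}(\lambda)\le(\Gamma+t_i)\lambda$, and Fatou's lemma gives $g_Q(\lambda)\le\Gamma\lambda$.

Now let $p=0$. We have $f(\lambda)\to-\infty$ as $\lambda\to0$, and $f(\lambda)\le(1-1/e)L$ for $\lambda\ge1$. By (\ref{eq:floor}), $f$ attains its maximum at some $\lambda_*\in(0,1)$. Take $Q(j)=\lambda_*^j/(j!\,(e^{\lambda_*}-1))$, for which $Q(1)\ge1/2$. With $L_*=L+\ln(e^{\lambda_*}-1)$, direct calculation gives
$$
G(\lambda):=\frac{g_Q(\lambda)}\lambda=\frac{\pi_\lambda}\lambda L_*+\ln\frac\lambda{\lambda_*}-1,
\qquad\lambda G'(\lambda)=1-L_*\,\omega(\lambda),
$$
where $\omega(\lambda)=(1-e^{-\lambda}-\lambda e^{-\lambda})/\lambda$. The function $\omega$ is strictly increasing on $(0,1]$, since $e^\lambda-1-\lambda<\lambda^2$ there. By (\ref{eq:min}), $G\ge f$ with equality at $\lambda_*$, so $G'(\lambda_*)=f'(\lambda_*)=0$. It follows that $G\le G(\lambda_*)=\max f$ on $(0,1]$, as required.

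Finally, $\max f=L_*\pi_{\lambda_*}/\lambda_*-1$. Together with (\ref{eq:floor}) and $L_*\le L+1$ this shows that $L_*\sim L$. The equation $\omega(\lambda_*)=1/L_*$ then gives $\lambda_*\sim2/L$. Hence $\max f=L-L\lambda_*/2+\ln\lambda_*-1+o(1)$, which is the stated expansion.
\end{proof}

Combining Propositions~\ref{prop:ach}--\ref{prop:Q}, and writing $\Lambda=(1-d)K$ when $p=1-d>0$, we arrive at the second main result.

\begin{theorem}\label{th:many}
As $r\to\infty$,
\begin{align*}
c_r&=\max_{\lambda>0}\frac{(1-e^{-\lambda})\ln r-h(e^{-\lambda})}\lambda+O(r^{-1/600})\\
&=\ln r-\ln\ln r-2+\ln2+o(1).
\end{align*}
Moreover, uniformly in $d\in[0,1)$,
$$
C_r(d)=\sup_K\frac{\P(J\ge1)[\ln r+H(J\mid J\ge1)]-H(J\mid K)}{\E K}+O\Big(\frac{1-d}{r^{1/600}}\Big),
$$
where $K$ ranges over finitely valued positive integer random variables, and $J$ is binomial $(K,1-d)$ given $K$.
\end{theorem}

\begin{remark}
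The exponent $1/600$ has not been optimized. At the price of a larger error, $K$ can be taken constant: uniformly in $d$,
$$
C_r(d)=\max_{\ell=1,2,\dots}\frac{(1-d^\ell)\ln r-h(d^\ell)}\ell+O\Big((1-d)\frac{(\ln\ln r)^2}{\ln r}\Big).
$$
Indeed, for $Q(j)=(1-1/L)L^{1-j}$ we have $g_Q(\lambda)/\lambda\le f(\lambda)+2/L+u_\lambda\ln L$, while $f(\lambda)\le(1-u_\lambda)L$. If $u_\lambda>3(\ln L)/L$, then $g_Q(\lambda)/\lambda<\sup f$ by (\ref{eq:floor}). So (\ref{eq:min}) gives $\Gamma_r(p)\le\sup f+O((\ln L)^2/L)$.
\end{remark}

\section{Component independence testing}
Fix $k\ge2$, and let $Z_1,\dots,Z_n$ be i.i.d.\ with an arbitrary distribution $F$ on $\R^k$. Break ties at random, independently in each component. Sort the observations by the first component, and let $\Sigma$ be the $k-1$ permutations formed by the ranks of the other components. If the components are independent, $\Sigma$ is uniform on $(n!)^{k-1}$ values.

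\begin{definition}[Redundancy for component independence]
With $P_F$ now denoting the law of $\Sigma$, put $R_n^{(k)}=\inf_Q\sup_FD(P_F\|Q)$.
\end{definition}

This is the worst-case amount by which the expected saving of the best universal code for $\Sigma$ falls short of the expected log-likelihood ratio of Hoeffding's test. We bound it by reducing independence to homogeneity, with a number of samples that grows with $n$.

\begin{proposition}[Upper bound]\label{prop:iu}
$R_n^{(k)}\le(k-1)\ln n!-n\ln\big(\frac{e^2}2(k-1)\ln n\big)+o(n)$.
\end{proposition}
\begin{proof}
By (\ref{eq:rc}) it suffices to bound $I(F;\Sigma)$ uniformly over finitely valued random $F$. Applying (\ref{eq:tr}) to each component, with its own distribution function, we may assume that all marginals are uniform on $[0,1]$. Cut the range of each of the last $k-1$ components into $s=\lceil n/\ln n\rceil$ equal cells. This gives every observation one of $r=s^{k-1}$ labels. Let $Y_n$ be the word of labels in the order of the first component.

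With a Poisson$(T)$ number of observations, this word is an output of the sampling channel with $p=0$ and length $T$. The input is the conditional law of the label given the first component. By subsampling, $I(F;Y_{n'})\ge I(F;Y_n)$ for $n'\ge n$. Take $T=n+n^{2/3}$, so that the Poisson number is at least $n$ with probability $1-O(n^{-1/3})$. Proposition~\ref{prop:fin} and Theorem~\ref{th:many} give
$$
I(F;Y_n)\le(1+O(n^{-1/3}))I_0(T)\le n(\ln r-\ln\ln r-2+\ln2)+o(n).
$$

Given $Y_n$, only the order within each cell is unknown. Hence $H(\Sigma\mid Y_n)\le(k-1)s\,\E\ln B!$, where $B$ is binomial $(n,1/s)$. Put $b=n/s$. We have $\ln B!\le B\ln B-B+1+\ln(B+1)$ and $\E[B\ln(B/b)]\le\E[B(B/b-1)]\le1$. Therefore
$$
H(\Sigma\mid Y_n)\le(k-1)\,n\ln\frac n{es}+o(n).
$$
Add the two bounds, and use $\ln\ln r=\ln((k-1)\ln n)+o(1)$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:il}
$R_n^{(k)}\ge(k-1)\ln n!-n\ln\big(\frac{e^2}2(k-1)\ln n\big)-o(n)$.
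\end{proposition}
\begin{proof}
Let $K=\lceil\frac12(k-1)n\ln n\rceil$, and draw independent uniform permutations $\tau_2,\dots,\tau_k$ of $\{1,\dots,K\}$. Let $F$ be the law of
$$
(M+V,\ \tau_2(M)+V,\ \dots,\ \tau_k(M)+V),
$$
where $M$ is uniform on $\{1,\dots,K\}$ and $V$ is independent and uniform on $(0,1)$. Given $F$, the ranks are determined by the multiset $\mathcal M$ of the $n$ sampled values of $M$. So
$$
H(\Sigma\mid F)\le\ln\binom{K+n-1}n\le n\ln\big(\tfrac e2(k-1)\ln n\big)+o(n).
$$
Let $n'$ be the number of distinct elements of $\mathcal M$. Counting coinciding pairs gives $\E(n-n')\le n^2/(2K)$. Given $\mathcal M$, the ranks reveal the relative order of each $\tau_i$ on these $n'$ elements, and those orders are independent and uniform. Hence
$$
H(\Sigma)\ge(k-1)\E\ln n'!\ge(k-1)\big(\ln n!-\E(n-n')\ln n\big)\ge(k-1)\ln n!-n.
$$
It remains to use $R_n^{(k)}\ge I(F;\Sigma)=H(\Sigma)-H(\Sigma\mid F)$.
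\end{proof}

The bounds of Propositions~\ref{prop:iu} and~\ref{prop:il} match, which gives the last result.

\begin{theorem}\label{th:ind}
For every fixed $k\ge2$, as $n\to\infty$,
$$
R_n^{(k)}=(k-1)\ln n!-n\ln\ln n-\Big(2+\ln\frac{k-1}2\Big)n+o(n).
$$
\end{theorem}

\end{document}
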